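# Limits of indirect algorithms for on-line learning of disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Winnow learns monotone disjunctions of $k$ out of $n$ attributes with one weight per attribute. Compared with direct algorithms, which keep a weight for every disjunction, it has two defects. One error of the best disjunction can cost it about $k$ mistakes. Also, unlike a Bayes algorithm, it relies on skipping the examples that it classifies correctly. We prove that both defects are inherent.

For the first, we determine the trade-off between size and mistakes. Let $k=n^{o(1)}$. Every deterministic algorithm whose hypotheses are described by $s\ge n$ bits and $s$ real linear weights can be forced to make $nk^{1-o(1)}/s$ times as many mistakes as the best disjunction. This holds for any running time and on arbitrarily long sequences. A new algorithm attains the ratio $nk/s$ up to logarithmic factors.

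For the second, we show that an algorithm that ignores the order of its examples needs $\Omega(\binom nk)$ bits to make at most $n/(8k)-1$ mistakes, even without noise. A nearly identical bound holds for the number of real weights in a product-form Bayes posterior. All results are unconditional.

*Keywords:* On-line learning; Mistake bounds; Winnow; Memory lower bounds; Bayes algorithm

## 1. Introduction

We study the on-line prediction of Boolean labels from $n$ Boolean attributes. The learner predicts each label before seeing it. Its mistakes are compared with those of the best monotone disjunction of at most $k$ attributes, on a sequence chosen by an adversary.

Helmbold, Panizza and Warmuth [11] distinguish two kinds of algorithms for this problem. *Direct* algorithms, such as Weighted Majority [15], keep one weight per disjunction. *Indirect* algorithms, such as Winnow [13], keep $O(n)$ weights. Those authors ask how the first kind can be collapsed into the second, and they derive the updates of two indirect algorithms from Bayes' rule. They also identify two things that are lost in every known collapse.

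The first is tolerance of noise. A direct algorithm makes a constant number of mistakes per error of the best disjunction. The bounds for indirect algorithms count attribute errors instead [2, 11], and one misclassified example can contain $k$ of these. It is suggested in [11] that this penalty is the unavoidable price of being indirect.

The second is the update policy. A Bayes algorithm conditions on every example, but the mistake bounds in [11, 14] hold for variants that discard the correctly classified ones. This leaves open whether some better probabilistic model gives a true Bayes algorithm with few weights and few mistakes.

We answer both questions. Call $C$ the *ratio* of an algorithm if it makes at most $C$ mistakes per error of the best disjunction, plus an additive term. Our main result is that, for $k=n^{o(1)}$ and $n\le s\le nk$, the best ratio of a deterministic algorithm of size $s$ is

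$$C\approx nk/s, \tag{1.1}$$

up to factors $k^{o(1)}$ and $\log n$ (Theorems 1 and 2). Size counts both bits and real weights, and the update function is unrestricted. Thus Winnow's factor $k$ is essentially optimal at size $O(n)$, and a constant ratio requires size about $nk$.

We then show that a true Bayes algorithm admits essentially no collapse (Theorem 3). Among algorithms that ignore the order of their examples and make few mistakes, the direct Halving algorithm uses the least possible memory, up to a constant factor.

The closest earlier work concerns prediction with expert advice in bounded memory, initiated in [20]. Woodruff, Zhang and Zhou [21] show that for $n$ experts the product of a deterministic algorithm's ratio and memory must be about $n$. This is the case $k=1$ of (1.1), and it says nothing once $s\ge n$. It cannot be applied with the disjunctions as experts, because all their predictions are determined by an $n$-bit instance. Peng and Rubinstein [17] ask for memory trade-offs for structured sets of experts.

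Other lower bounds restrict the form of the algorithm. They concern additive updates [12], polynomial-time learning with halfspaces [7], or, through sign-rank, a single fixed feature space [4]. To our knowledge, no earlier result excludes a constant ratio for a general algorithm with $O(n\log n)$ bits. We credit the techniques that we borrow where we use them.

Section 2 fixes the model and Section 3 gives the algorithm attaining (1.1). The matching lower bound is proved in Section 4. Section 5 treats Bayes algorithms.

## 2. An overview of the model

We identify instances and monotone disjunctions with subsets of $[n]=\{1,\dots,n\}$, so that $d(x)=1$ exactly when $d\cap x\ne\emptyset$. Let $\mathcal D$ be the set of disjunctions of at most $k$ attributes. For a sequence $S$ of examples $(x,y)$, let $\mathrm{OPT}(S)$ be the least number of errors on $S$ of any $d\in\mathcal D$. Let $M_A(S)$ be the number of mistakes of algorithm $A$. The algorithm has *ratio* $C$ if there is a number $B$, which may depend arbitrarily on $n$ and $k$, such that

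$$M_A(S)\le C\cdot\mathrm{OPT}(S)+B\qquad\text{for all } S.$$

Algorithms are deterministic unless stated otherwise. The *hypothesis* at a trial is the function that maps each possible instance to the prediction the algorithm would make on it.

**Definition.** An algorithm has *size* $s$ if there is a set of at most $2^s$ maps $\phi:\{0,1\}^n\to\mathbb R^s$ such that each of its hypotheses has the form

$$\text{predict 1 if and only if } \ w\cdot\phi(x)>0 \tag{2.1}$$

for one of these maps and some $w\in\mathbb R^s$.

An algorithm that carries $s$ bits between trials has size $s$, whatever its prediction rule: take one map for each memory state. A linear threshold algorithm with $s$ arbitrary features and exact real weights also has size $s$. In particular, Winnow and the indirect algorithms for disjunctions in [11] have size $n+1$. The definition does not limit how the next hypothesis is chosen.

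We use three standard facts.

* *Hoeffding's inequality.* The sum of $v$ independent fair bits is at least $v/2+a$ with probability at most $e^{-2a^2/v}$, for $a\ge0$.
* *Sauer's lemma* [19]. A family of subsets of $[v]$ that shatters no set of more than $a$ elements has at most $\sum_{i\le a}\binom vi$ members. By Hoeffding's inequality, for $a\le v/4$ this is at most $2^ve^{-v/8}$.
* *The Borsuk–Ulam theorem.* Every continuous odd map into $\mathbb R^s$ from the unit sphere of a Euclidean space of dimension greater than $s$ has a zero.

## 3. A masked Weighted Majority algorithm

The weights of the mistake-driven Weighted Majority algorithm can be recomputed from the examples on which it erred. If it is restarted periodically, $O(k\log n)$ stored examples suffice. We save a further factor of about $c$ by storing only sparse examples.

On a dense instance the algorithm of Fig. 1 predicts 1. If it is wrong, it hides the attributes of that instance for a short time. Discarding the attributes of large negative examples is a familiar step in batch learning [3, 5]. Here the attributes are restored regularly, which limits the damage done by a noisy label.

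> **Masked-WM**
>
> **Input:** $n$, $k$ and an integer $1\le c\le k$. Let $K=\lceil7\log_2|\mathcal D|\rceil$.
>
> **Initialization:** The mask $R\subseteq[n]$ and the list $Q$ are empty, and $j=0$.
>
> **Prediction Rule:** Given $x$, let $x'=x\setminus R$. If $|x'|>n/c$, call the trial *dense* and predict 1. Otherwise call it *sparse* and predict by weighted vote of the values $d(x')$, $d\in\mathcal D$. A disjunction with $a$ errors on $Q$ has weight $2^{-a}$.
>
> **Update Function:** After a dense trial, set $R:=R\cup x'$. After a sparse trial, append $(x',y)$ to $Q$ and increase $j$ by one. If now $|Q|=K$, empty $Q$. If now $j=c$, empty $R$ and set $j:=0$.
>
> **Update Policy:** Mistake-driven.

Fig. 1. The Masked-WM algorithm.

**Theorem 1.** *For $n\ge2$, Masked-WM keeps $O\big((nk/c)\log n\log(2c)\big)$ bits, and on every sequence $S$ it makes at most $8c\cdot\mathrm{OPT}(S)+O(k\log n)$ mistakes.*

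**Proof.** Each stored instance has at most $n/c$ elements, so it can be encoded in $(n/c)\log_2(ec)+1$ bits. Since $K=O(k\log n)$, the memory bound follows.

Let $d$ be a best disjunction. Let $M'$ be the number of mistakes on sparse trials, and let $E$ be the number of errors of $d$ on the $M'$ examples $(x',y)$ appended to $Q$. Each appended example multiplies the total weight by at most $3/4$. Hence, if $d$ has $a$ errors on a full list, then $2^{-a}\le|\mathcal D|(3/4)^K$. This gives $a\ge K(\log_2(4/3)-1/7)\ge K/4$. Summing over the full lists, we get $M'\le4E+K$.

Call the trials between consecutive resets of $R$ a *phase*. Each dense mistake adds more than $n/c$ attributes to $R$, so a phase has fewer than $c$ dense mistakes. Every phase but the last has exactly $c$ sparse mistakes. The total number of mistakes is therefore at most $2M'+c$.

Suppose that $d$ classifies all the original examples of a phase correctly. Throughout that phase $R$ contains only attributes of negative instances, so $d\cap R=\emptyset$ and $d(x')=d(x)=y$. Such a phase contributes nothing to $E$. There are at most $\mathrm{OPT}(S)$ other phases, and each contributes at most $c$. The total is thus at most $8c\cdot\mathrm{OPT}(S)+2K+c$. □

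The algorithm saves memory only. Its vote still enumerates $\mathcal D$.

## 4. A technique for bounding indirect algorithms from below

The adversary uses $m$ pools of attributes, where $m$ is slightly less than $k$. Every instance lies inside one pool. The pool sizes add up to a large multiple of $s$, so no hypothesis can describe a hidden half of every pool. A small random sample of the hidden halves will nevertheless be a good disjunction.

The difficulty is that only $n\le s$ attributes are available. The pools must overlap, and an attribute chosen for one pool causes errors in the other pools that contain it. With independent choices almost every pool would be spoiled. We correlate the choices so that the collisions fall in the same few pools.

Throughout this section $k\ge2$, $h$ is a positive multiple of 16, and

$$g=\lceil\log_2k\rceil,\qquad \Lambda=e^{32g/h},\qquad \log_2n\ge6gh^4. \tag{4.1}$$

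### 4.1. Overlapping pools

**Lemma 1.** *Assume (4.1), and let $1\le m\le k$ and $1/k\le p\le1$. There are sets $P_1,\dots,P_m\subseteq[n]$ of the same even size $2N\ge pn/2$, and jointly distributed random attributes $i_1,\dots,i_m$, such that for every $t$:*

1. *$i_t$ is uniformly distributed on $P_t$;*
2. *with probability at least $1-\Lambda p$, no $i_{t'}$ with $t'\ne t$ belongs to $P_t$.*

A union bound over $t'$ would suggest a failure probability of about $mp$ in the second statement. To avoid the factor $m$, we name the attributes by binary strings and obtain all the $i_t$ from one random string, by changing it on nearly disjoint sets of positions. The proof is in Appendix A.

The sets of positions form a Nisan–Wigderson design [16]. The construction can be seen as an unbalanced relative of the Ruzsa–Szemerédi graphs of [1, 8]. Such graphs were used for streaming lower bounds in [9].

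### 4.2. Examples that defeat every hypothesis

Arrange each pool $P_t$ arbitrarily into $N$ ordered pairs. For $v\in\{-1,0,1\}^N$, define the instance $x_t(v)\subseteq P_t$ as follows. It contains the first attribute of pair $i$ if $v_i=1$, the second if $v_i=-1$, and neither if $v_i=0$.

For $z=(z_1,\dots,z_m)\in(\{-1,1\}^N)^m$, let $E_z$ consist of the examples

* $(x_t(v),1)$, for all $t$ and all $v$ that equal $z_t$ in at least $N/8$ coordinates;
* $(x_t(v),0)$, for all $t$ and all $v$ that equal $z_t$ in no coordinate.

The next lemma handles the bits by counting, an approach also used for experts in [18]. It handles the real weights by the Borsuk–Ulam theorem, which was applied to sign-rank in [10].

**Lemma 2.** *If an algorithm has size $s\le mN/8$, then there is a $z$ such that each of its hypotheses misclassifies some example in $E_z$.*

**Proof.** Suppose not. Then for every $z$ some hypothesis of the form (2.1) is correct on $E_z$. One map $\phi$ therefore serves a set $\mathcal Z$ of at least $2^{mN-s}>2^{mN}e^{-mN/8}$ vectors $z$. By Sauer's lemma, $\mathcal Z$ shatters a set $I\subseteq[m]\times[N]$ with $|I|>mN/4$. Put $I_t=\{i:(t,i)\in I\}$.

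We define a subspace $L_t\subseteq\mathbb R^N$. Its vectors vanish outside $I_t$, and on $I_t$ they list the values of a real polynomial of degree at most $|I_t|-\lceil N/8\rceil$. If this bound is negative, let $L_t=\{0\}$. Every nonzero vector in $L_t$ has at least $\lceil N/8\rceil$ nonzero coordinates, and $\dim L_t\ge|I_t|-N/8$. So $L=L_1\oplus\dots\oplus L_m$ satisfies

$$\dim L\ge|I|-mN/8>s. \tag{4.2}$$

By compactness there is a $\delta>0$ such that every unit vector of every $L_t$ has at least $\lceil N/8\rceil$ coordinates of absolute value at least $\delta$.

For a unit vector $u\in L_t$, draw $v\in\{-1,0,1\}^N$ with independent coordinates. Set $v_i=\operatorname{sign}(u_i)$ with probability $\min\{1,|u_i|/\delta\}$, and $v_i=0$ otherwise. Let

$$G_t(u)=\mathbf E\big[\phi(x_t(v))-\phi(x_t(-v))\big].$$

The distribution of $v$ depends continuously on $u$, and negating $u$ negates $v$. Hence $G_t$ is continuous and odd. It remains so when extended to all of $L_t$ by $G_t(au)=aG_t(u)$ for $a\ge0$. By (4.2) and the Borsuk–Ulam theorem, there is a nonzero $(u_1,\dots,u_m)\in L$ with

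$$\sum_{t=1}^mG_t(u_t)=0. \tag{4.3}$$

Since $I$ is shattered, some $z\in\mathcal Z$ has the same sign as $(u_1,\dots,u_m)$ wherever the latter is nonzero. Let $w$ be a weight vector that, together with $\phi$, is correct on $E_z$.

Take any $t$ with $u_t\ne0$, and any $v$ that can be drawn for $u_t/\|u_t\|$. Then $v$ equals $z_t$ in at least $N/8$ coordinates, and $-v$ equals $z_t$ in none. Thus

$$w\cdot\phi(x_t(v))>0\ge w\cdot\phi(x_t(-v)).$$

It follows that $w\cdot G_t(u_t)>0$ whenever $u_t\ne0$. This contradicts (4.3). □

### 4.3. The lower bound

**Theorem 2.** *Assume (4.1), let $s\ge n$, and set*

$$r=\lceil16\ln k\rceil,\qquad\varepsilon=64\,r^2\Lambda\,\frac{s}{nk}.$$

*For every algorithm $A$ of size $s$ and every $\ell$, there is a sequence $S$ of $\ell$ examples with*

$$M_A(S)=\ell\qquad\text{and}\qquad\mathrm{OPT}(S)\le\varepsilon\ell.$$

*In particular, the ratio of $A$ is at least $1/\varepsilon$.*

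**Proof.** If $\varepsilon\ge1$, it suffices to contradict every prediction. So assume $\varepsilon<1$, which implies $k>r$. Put $m=\lfloor k/r\rfloor\ge k/(2r)$ and $p=32s/(mn)$. Then $p\ge1/k$ and

$$p\le r\Lambda p\le\varepsilon<1.$$

Lemma 1 provides pools with $N\ge pn/4$, so $mN\ge8s$. Fix the vector $z$ given by Lemma 2. On each trial, present an example from $E_z$ that the current hypothesis misclassifies. This defines $S$, and $M_A(S)=\ell$.

We now construct a random $d\in\mathcal D$ that errs on each fixed example of $E_z$ with probability at most $\varepsilon$. Let $J_t=x_t(z_t)$, which is half of $P_t$. Take $r$ independent copies $(i_1^a,\dots,i_m^a)$, $a=1,\dots,r$, of the random attributes in Lemma 1, and let

$$d=\{\,i_t^a:\ t\in[m],\ a\in[r],\ i_t^a\in J_t\,\}.$$

Then $|d|\le mr\le k$.

A positive example $(x_t(v),1)$ contains at least $N/8$ elements of $J_t$. Each $i_t^a$ is uniform on the $2N$ elements of $P_t$, so it is one of these with probability at least $1/16$, independently over $a$. Hence $d$ errs with probability at most $(15/16)^r\le1/k\le\varepsilon$.

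A negative example $(x_t(v),0)$ has its instance inside $P_t\setminus J_t$. The attributes put into $d$ on behalf of pool $t$ lie in $J_t$. So $d$ can err only if $i_{t'}^a\in P_t$ for some $a$ and some $t'\ne t$. By Lemma 1 this has probability at most $r\Lambda p\le\varepsilon$.

The sequence $S$ does not depend on $d$. The expected number of errors of $d$ on $S$ is therefore at most $\varepsilon\ell$, and so $\mathrm{OPT}(S)\le\varepsilon\ell$. Finally, if $\ell\le C\varepsilon\ell+B$ for all $\ell$, then $C\ge1/\varepsilon$. □

**Corollary 1.** *Let $k\ge2$, and let an algorithm of size $s\ge n$ have ratio $C$.*

1. *For every $\delta>0$ there is a $\gamma>0$ such that $k\le n^\gamma$ implies $C=\Omega_\delta(nk^{1-\delta}/s)$.*
2. *If $\log k=O((\log n)^{1/5})$ and $n$ is large, then $C=\Omega\big(nk/(s\log^2k)\big)$.*

**Proof.** Note that $g\le2\log_2k$. For the first part, choose $h$, depending only on $\delta$, so that $\Lambda\le k^{\delta/2}$. Then (4.1) holds with $\gamma=1/(12h^4)$. For the second part, take the largest $h$ allowed by (4.1). Then $h=\Omega((\log n/g)^{1/4})=\Omega(g)$, so $\Lambda=O(1)$. □

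Together with Theorem 1, and with Winnow for the smallest sizes, this proves (1.1). Increasing $k$ can only decrease $\mathrm{OPT}$. So even for $k$ as large as $n$, an algorithm of size $O(n)$ has ratio $k^{\Omega(1)}$.

The proof uses only the hypotheses that can occur in the first $\ell$ trials. It therefore also covers algorithms with unbounded counters and arbitrary prediction rules. One takes $\ell=\lceil2B\rceil+1$, charges each counter $O(\log\ell)$ bits, and obtains $C\ge1/(2\varepsilon)$.

Randomized predictions with deterministic updates are covered too. Applying Theorem 2 to the algorithm's more likely prediction gives at least $\ell/2$ expected mistakes.

Some restriction on randomness is necessary when the additive term is arbitrary. Against an adversary that fixes the sequence in advance, an algorithm with a hidden random state achieves regret $\tilde O(\sqrt{|\mathcal D|\ell})$ with memory polylogarithmic in $|\mathcal D|\ell$ [17].

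## 5. Bayes algorithms

Write $A(S;x)$ for the prediction of $A$ on $x$ after the sequence $S$. Call $A$ *order-invariant* if permuting $S$ never changes $A(S;x)$.

A *Bayes algorithm* is given by a finite parameter set $\Theta$, a prior $\pi$, likelihoods $\mathcal L_\theta(x,y)\ge0$, and real numbers $\Delta_\theta(x)$. The last is the expected advantage, under $\theta$, of predicting 1 on $x$. Let $\mathcal L_\theta(S)$ be the product of the likelihoods of the examples in $S$. The prediction is determined by $x$ and the sign of

$$\sum_{\theta\in\Theta}\pi(\theta)\,\mathcal L_\theta(S)\,\Delta_\theta(x). \tag{5.1}$$

This allows any noise model, any loss function and any recoding of the labels, including the vector-labels of [11]. Every Bayes algorithm is order-invariant.

We say that a Bayes algorithm *keeps $W\ge1$ weights* if its posterior has a product form. That is, there are fixed exponents $a_i(\theta)\ge0$ such that for every $S$,

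$$\mathcal L_\theta(S)=Z\prod_{i=1}^Ww_i^{a_i(\theta)}\qquad\text{for all }\theta. \tag{5.2}$$

Here $Z,w_1,\dots,w_W\ge0$ are real numbers that depend only on $S$, and $0^0=1$. On binary labels, the two models of [11] have $(W,|\Theta|)=(2n,2^n)$ and $(n,n^n)$.

For a set $E$ of examples, let $E^j$ be $j$ consecutive copies of a list of $E$. Given an order-invariant $A$, write $E\approx E'$ if, for every sequence $S$ and instance $x$,

$$A(E^jS;x)=A(E'^jS;x)\qquad\text{for all sufficiently large }j.$$

This is an equivalence relation.

**Lemma 3.** *Suppose that an order-invariant algorithm makes at most $M$ mistakes on every sequence consistent with a disjunction of $k$ attributes. For every integer $v$ with $4(M+1)\le v\le n$, the relation $\approx$ has at least $\exp\big(\frac v8\binom{n-v}{k-1}\big)$ classes.*

**Proof.** Split $[n]$ into $U$ and $V$ with $|V|=v$. Let $\mathcal T$ be the family of $(k-1)$-subsets of $U$. For each tuple $Y=(Y_T)_{T\in\mathcal T}$ of subsets of $V$, put

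$$E(Y)=\big\{\big((U\setminus T)\cup X,\ 1\big):\ T\in\mathcal T,\ Y_T\subseteq X\subseteq V\big\}.$$

If $i\in Y_T$, then the disjunction $T\cup\{i\}$ is consistent with $E(Y)$. Indeed, $i$ lies in every instance built from $T$, and $T$ meets $U\setminus T'$ for every $T'\ne T$.

Let $\mathcal Y$ be the set of tuples $Y$ for which $E(Y)$ lies in one given class, and fix $T$. We claim that $\{Y_T:Y\in\mathcal Y\}$ shatters no set of $M+2$ elements.

Suppose that it shatters $I=\{i_1,\dots,i_{M+2}\}$. For each $a$, choose $Y^a\in\mathcal Y$ with $Y_T^a\cap I=\{i_a\}$, and put

$$E_a=E(Y^a),\qquad d_a=T\cup\{i_a\},\qquad x_a=(U\setminus T)\cup(V\setminus I)\cup\{i_a\}.$$

Then $(x_a,1)\in E_a$, the disjunction $d_a$ is consistent with $E_a$, and $d_a(x_b)=0$ for $b\ne a$. Let $S_a$ be the sequence $(x_1,0),\dots,(x_{a-1},0)$.

Present $S_a$, and then present $E_a$ repeatedly, beginning each pass with $(x_a,1)$. This sequence is consistent with $d_a$, so the algorithm errs on it at most $M$ times. By order-invariance, $A(E_a^jS_a;x_a)=1$ for all large $j$. Since $E_a\approx E_{M+2}$, there is a single $j$ with

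$$A(E_{M+2}^{\,j}S_a;x_a)=1\qquad\text{for }a=1,\dots,M+1.$$

The algorithm therefore errs on each of the last $M+1$ examples of $E_{M+2}^{\,j}S_{M+2}$. That sequence is consistent with $d_{M+2}$, a contradiction. This proves the claim.

By Sauer's lemma, each $Y_T$ takes at most $2^ve^{-v/8}$ values as $Y$ ranges over $\mathcal Y$. So $\mathcal Y$ contains at most a fraction $e^{-v|\mathcal T|/8}$ of all tuples, and the lemma follows. □

**Theorem 3.** *Let $A$ be an order-invariant algorithm that makes at most $n/(8k)-1$ mistakes on every sequence consistent with a disjunction of $k$ attributes.*

1. *Every implementation of $A$ needs at least $\frac1{32}\binom nk$ bits of memory. It needs them already on sequences with no repeated example.*
2. *If $A$ is a Bayes algorithm that keeps $W$ weights, then*
$$W\ge\frac{\binom nk}{64\ln(2|\Theta|)}.$$

*If the mistake bound is only $n/8-1$, both statements hold with $2n\binom{\lfloor n/2\rfloor}{k-1}$ in place of $\binom nk$.*

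**Proof.** Take $v=\lceil n/(2k)\rceil$. A random $(k-1)$-subset of an $(n-1)$-set meets $v-1$ given elements with probability at most $(v-1)(k-1)/(n-1)\le1/2$. Hence

$$v\binom{n-v}{k-1}\ge\frac n{4k}\binom{n-1}{k-1}=\frac14\binom nk.$$

By Lemma 3 there are at least $\exp\big(\binom nk/32\big)$ classes. For the last sentence of the theorem, take $v=\lceil n/2\rceil$ instead. It remains to bound the number of classes from above.

For part 1 we use the exchange argument for symmetric streaming computations [6]. If lists of $E$ and $E'$ lead to the same memory state, then $A(ES;x)=A(E'S;x)$ for all $S$ and $x$. By order-invariance, the copies of $E$ in $E^jS$ can be moved to the front and replaced by $E'$ one at a time. Thus $E\approx E'$, and there are at least as many states as classes.

For part 2, consider (5.1) for the sequence $E^jS$. Group its terms by the positive values $\lambda$ taken by $\mathcal L_\theta(E)$. The sum becomes

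$$\sum_\lambda\lambda^j\sum_{\theta:\,\mathcal L_\theta(E)=\lambda}\pi(\theta)\mathcal L_\theta(S)\Delta_\theta(x).$$

For large $j$, its sign is that of the first nonzero inner sum in decreasing order of $\lambda$, or zero if there is none. So the class of $E$ is determined by which of the numbers $\mathcal L_\theta(E)$ vanish and by how the others are ordered, including ties.

Apply (5.2) to $E$. The case $Z=0$ gives one pattern. Otherwise there are at most $2^W$ choices for the set of zero weights. Once this set is fixed, the order is determined by the signs of at most $H=\binom{|\Theta|}2$ linear forms in the logarithms of the positive weights. An arrangement of $H$ hyperplanes in $\mathbb R^W$ has at most

$$\sum_{i\le W}2^i\binom Hi\le(2H+1)^W\le|\Theta|^{2W}$$

faces. The number of classes is therefore at most $1+2^W|\Theta|^{2W}\le(2|\Theta|)^{2W}$. Taking logarithms gives part 2. □

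The Halving algorithm keeps one bit for each disjunction of $k$ attributes. It is order-invariant and makes at most $k\log_2n$ mistakes. So part 1 is tight up to a constant factor whenever $k\log_2n\le n/(8k)-1$. In contrast, the noise-free version of Winnow [13] makes $O(k\log n)$ mistakes with $O(n\log\log n)$ bits.

For fixed $k$ and $|\Theta|\le n^n$, Theorem 3 shows that a Bayes algorithm needs $\Omega(n^{k-1}/\log n)$ weights to have any sublinear mistake bound. Hence, for $k\ge3$, no choice of prior, likelihood or loss on parameter sets of this size yields a Bayes algorithm with $O(n)$ weights and Winnow's bound.

## 6. Conclusions

Collapsing a direct algorithm to $O(n)$ weights has two unavoidable costs. The algorithm must depend on the order of its examples. If it is deterministic, it must also pay nearly $k$ mistakes for each error of the best disjunction. The second cost falls in inverse proportion to the size of the algorithm and disappears at size about $nk$. The first remains until the algorithm is essentially direct.

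Three questions are left open. For $k=n^{\Omega(1)}$ we have shown that the penalty is polynomial in $k$, but we have not found its exact exponent. We do not know whether hidden randomness avoids the penalty when the additive term must be polynomial in $k\log n$. Finally, Masked-WM attains the trade-off in memory only, and we do not know how much of it can be attained in polynomial time.

## Appendix A. Proof of Lemma 1

Put $b=gh^2$, $q=6h^2$ and $D=bq$. By (4.1), $2^D\le n$.

*The design.* A random word in $[q]^b$ agrees with a fixed word in at least $g$ positions with probability at most

$$\binom bgq^{-g}\le(e/6)^g<2^{-g}\le1/k.$$

We can therefore choose $m$ words greedily so that any two agree in at most $g-1$ positions. Their graphs are sets $Z_1,\dots,Z_m$ of size $b$ in the $D$-element set $[b]\times[q]$. They satisfy $|Z_t\cap Z_{t'}|\le g-1$ for $t\ne t'$.

*The threshold.* Let $f(j)=2^{-b}\binom bj$ and $F(j)=\sum_{i\ge j}f(i)$. Let $\tau$ be the largest integer with $F(\tau)\ge p$. We show that

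$$F(\tau-g+1)\le\Lambda p. \tag{A.1}$$

By Hoeffding's inequality, $F(b/2+gh)\le e^{-2g}<p$, so $\tau<b/2+gh$. For $0\le i<b/2+2gh$ we have

$$\frac{f(i+1)}{f(i)}=\frac{b-i}{i+1}\ge\frac{b/2-2gh}{b/2+2gh}=\frac{h-4}{h+4}\ge1-\frac8h.$$

Hence, for $0\le j\le\tau$ and $1\le a\le h/16$,

$$f(j+a)\ge(1-8a/h)f(j)\ge f(j)/2.$$

Summing over $a$ gives $F(j+1)\ge(h/32)f(j)$, and so

$$F(j)\le(1+32/h)\,F(j+1).$$

This inequality also holds, trivially, for $j<0$. Apply it for $j=\tau-g+1,\dots,\tau$ and use $F(\tau+1)<p$. This proves (A.1).

*The pools.* Call the strings in $\{0,1\}^{[b]\times[q]}$ *types*. Assign $\lfloor n/2^D\rfloor$ distinct attributes to each type. This uses at least $n/2$ attributes. Let $P_t$ consist of the attributes whose type has at least $\tau$ ones in $Z_t$. Every pool has size

$$\lfloor n/2^D\rfloor\,2^DF(\tau)\ge pn/2.$$

This number is a multiple of $2^{D-b}$, so it is even.

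*The random attributes.* Draw one uniformly random type $u$. For each $t$, obtain $u_t$ from $u$ by replacing its bits in $Z_t$ with an independent, uniformly random pattern having at least $\tau$ ones. Let $i_t$ be a uniformly random attribute of type $u_t$. The type $u_t$ is uniform among the types that make up $P_t$, which proves the first statement.

Suppose that $i_{t'}\in P_t$ for some $t'\ne t$. Then $u_{t'}$ has at least $\tau$ ones in $Z_t$. It differs from $u$ in at most $g-1$ positions of $Z_t$, so $u$ has at least $\tau-g+1$ ones there. This last event does not depend on $t'$, and by (A.1) its probability is at most $\Lambda p$. This proves the second statement. □
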